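# WASA: Asymptotically Optimal Stochastic Approximation on Every Convex Body for Lipschitz Convex Losses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirror descent is nearly optimal against adversarial losses once its prox-function is well chosen. Whether it gives the best guarantee for i.i.d. losses is a different question.

We give a *Width Adaptive Stochastic Approximation* (*WASA*) algorithm for i.i.d. convex losses with a known subgradient bound on any convex body in $\mathbb R^d$. It observes one subgradient per sample and needs neither smoothness nor a prox-function. Let $W$ be the Gaussian width of the body under the covariance of an optimal subgradient at a minimizer. For fixed $\alpha\in(0,1/10]$, one tuning of WASA has expected regret at most $(1+7\alpha)W\sqrt T+\tilde O(d^3T^{1/3})$. Another has expected optimization error at most $(1+8\alpha)W/\sqrt T+\tilde O(d^{9/2}/T)$.

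For every convex body and every compact symmetric convex set of subgradients, these bounds determine the i.i.d. minimax regret as $T\to\infty$, including its leading constant. They determine the minimax error within a factor of five. On some such pairs, the mirror descent guarantee is worse by a power of $d$ for every prox-function. All results count oracle calls, not running time.

**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** stochastic approximation, noise adaptivity, Gaussian width, minimax rates

## 1. INTRODUCTION

Stochastic Approximation (*SA*), introduced in [18], solves

$$\min_{x\in\mathcal X}\ \Phi(x):=\mathbb E_\xi f(x,\xi) \tag{1}$$

by drawing a sample, evaluating one subgradient of its loss, and discarding the sample. For convex losses the standard method is Mirror Descent SA (MDSA) [13]. Its error is $O(DG/\sqrt T)$, where $D$ measures $\mathcal X$ through a prox-function and $G$ bounds the subgradients in a dual norm.

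Ouyang and Gray [16] argued that the rate should depend on the noise in the subgradients, and sought to carry the low-noise rates of [21] over to nonsmooth losses. They based their NASA algorithms on MDSA, in both the online and the stochastic setting, because of the universality theorem of [22]. Two questions remain.

1. Their stochastic rate keeps the Lipschitz constant of the nonsmooth part in its leading term, as do later universal methods [19]. Which measure of noise should stand there instead?
2. The theorem of [22] concerns adversarial losses. Does some prox-function always give the best guarantee for (1)?

Sample average approximation suggests an answer. Carmon, Livni and Yehudayoff [3] showed that, on symmetric convex bodies, an empirical minimizer attains the Rademacher rate of *linear* losses up to an additive $\tilde O(d/T)$. That method keeps every sampled function and may evaluate it anywhere.

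We show that one subgradient per sample suffices, with a larger polynomial in $d$. Suppose that every $f(\cdot,\xi)$ is convex and that its linearizations vary by at most a known $B$ over $\mathcal X$. Let $\Sigma^*$ be the covariance of an optimal subgradient at a minimizer (see Section 2), and put

$$W:=\mathbb E\max_{x\in\mathcal X}\langle Y,x\rangle,\qquad Y\sim\mathcal N(0,\Sigma^*).$$

For fixed $\alpha\in(0,1/10]$, our algorithm has expected error at most

$$(1+8\alpha)\frac{W}{\sqrt T}+\tilde O\!\left(\frac{Bd^{9/2}}{T}\right) \tag{2}$$

without knowing $\Sigma^*$ (Theorem 5.1). Theorem 4.6 is the corresponding regret bound for i.i.d. losses. Theorem 5.2 shows that the leading terms are minimax optimal over every compact symmetric convex set of subgradients: with the exact constant for regret, and within a factor of five for error. Section 6 answers the second question in the negative.

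Earlier adaptive first-order methods are optimal in particular geometries. AdaGrad-type methods [5, 12] cover sets such as boxes and ellipsoids, and [4] studies optimality on orthosymmetric sets. ZigZag [6] attains the empirical Rademacher complexity multiplied by a UMD constant of the norm. The general bound of MetaGrad [24] has a factor $\sqrt d$ in its leading term. In the Euclidean setting, [11] removes the Lipschitz constant from the leading term for isotropic noise, but pays a factor $d$ in sample size for general noise. The leading term in (2) has no such factor on any convex body.

Our algorithm combines two classical devices. One is rounding by shallow cuts [7, 2], used with noisy gradients in [15]. The other is the perturbed leader [8] with Gaussian smoothing [1] and random playout [17]. The step that joins them is Lemma 4.2: after rounding, the subgradient at any point equals one fixed noise vector, up to an error that is small or is paid for by the regret. The lemma builds on an idea from [3], that the Bregman divergence of a convex sample is nonnegative and hence is controlled by its mean.

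## 2. NOTATIONS AND ASSUMPTIONS

Throughout, $\mathcal X\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. The Euclidean norm and unit ball are $\|\cdot\|$ and $\mathbb B$. The letter $C$ denotes absolute constants.

ASSUMPTION 2.1. *The samples $\xi_1,\xi_2,\dots$ are i.i.d., $\Phi$ is finite, and each $f(\cdot,\xi)$ is convex on $\mathcal X$. A jointly measurable map $g$ satisfies*
$$f(y,\xi)\ge f(x,\xi)+\langle g(x,\xi),y-x\rangle\qquad\forall x,y\in\mathcal X .$$

ASSUMPTION 2.2. *For some $B>0$, $|\langle g(x,\xi),y-z\rangle|\le B$ for all $x,y,z\in\mathcal X$ and all $\xi$.*

Both are in force in Sections 3 to 5. An SA algorithm knows $\mathcal X$, $B$ and $T$. In round $t$ it chooses $x_t\in\mathcal X$ and observes only $g(x_t,\xi_t)$. Its *regret* is

$$R(T):=\sum_{t=1}^T f(x_t,\xi_t)-\min_{z\in\mathcal X}\sum_{t=1}^T f(z,\xi_t).$$

We write $\Phi'(x):=\mathbb E g(x,\xi)$ and $\Sigma(x):=\operatorname{Cov}g(x,\xi)$.

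Fix a minimizer $x^*$ of $\Phi$. An *optimal subgradient* is a measurable choice $g^*(\xi)$ of a subgradient of $f(\cdot,\xi)$ at $x^*$ that obeys the bound of Assumption 2.2 and satisfies

$$\langle \mathbb E g^*,x-x^*\rangle\ge0\qquad\forall x\in\mathcal X. \tag{3}$$

One always exists (Lemma A.4). Fix any such choice and let $\Sigma^*:=\operatorname{Cov}g^*$. The oracle need not return $g^*$.

The *Gaussian width* of a convex body $K$ under a covariance $\Sigma$ is

$$w(K,\Sigma):=\mathbb E\max_{x\in K}\langle Y,x\rangle,\qquad Y\sim\mathcal N(0,\Sigma).$$

Thus $W=w(\mathcal X,\Sigma^*)$.

*Isotropic coordinates* for $K$ are affine coordinates in which the uniform distribution on $K$ has mean $0$ and covariance $I$. Subgradients are transformed dually, so $B$ and all widths are unchanged. For $K\subseteq\mathcal X$ in these coordinates, Lemma A.2 and Assumption 2.2 give

$$\mathbb B\subseteq K\subseteq 2d\,\mathbb B,\qquad \|g(x,\xi)\|\le B/2,\qquad\|g^*(\xi)\|\le B/2. \tag{4}$$

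The *test points* of $K$ are the $2d+1$ points $0,\pm e_1/10,\dots,\pm e_d/10$.

## 3. WIDTH ADAPTIVE STOCHASTIC APPROXIMATION (WASA)

WASA has an accuracy parameter $\alpha\in(0,1/10]$ and an integer batch parameter $n\ge1$. Put

$$\ell:=\lceil 6\ln(2dT)\rceil,\qquad \tau:=\frac{2B^2\ell}{n\alpha^2},\qquad T_1:=6nd^2\ell,\qquad N:=T-T_1 .$$

We require $T_1\le T/2$. The first phase shrinks the domain until $\Phi$ is almost flat around its center.

**Algorithm 1: Rounding phase.** Set $K\leftarrow\mathcal X$. Repeat the following at most $d\ell$ times.

1. Pass to isotropic coordinates for $K$.
2. At each test point $y$, obtain $2n$ subgradients $g_1,\dots,g_{2n}$. Let $\hat g(y)$ be their mean, and compute
$$\hat\Sigma(y):=\frac1{2n}\sum_{i=1}^n(g_{2i-1}-g_{2i})(g_{2i-1}-g_{2i})^\top,\qquad \tilde\Sigma(y):=\frac{\hat\Sigma(y)+\tau I}{1-\alpha},$$
$$\tilde w(y):=w(K,\tilde\Sigma(y)),\qquad \varepsilon(y):=\tilde w(y)\sqrt{\ell/n}.$$
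3. If some test point has $\|\hat g(y)\|>110\,\varepsilon(y)$, take the first such $y$ and set
$$K\leftarrow K\cap\{x:\langle\hat g(y),x\rangle\le\|\hat g(y)\|/5\}.$$
Otherwise return $K$, its coordinates, $\tilde\Sigma(0)$ and $\bar w:=\max_y\tilde w(y)$.

This uses at most $T_1$ rounds, and we pad it to exactly $T_1$. If nothing is returned, WASA plays an arbitrary point until round $T$. Otherwise it runs the second phase in the returned coordinates. We number the rounds of that phase $1,\dots,N$.

**Algorithm 2: Perturbed leader phase.** Let $Y\sim\mathcal N(0,\tilde\Sigma(0))$ and $Z\sim\mathcal N(0,I)$ be independent. Define

$$\rho:=\frac{\alpha\bar w\sqrt N}{d^{3/2}}+\frac{10B\sqrt d}{\alpha},\qquad \Psi_t(\theta):=\mathbb E\max_{x\in K}\big\langle\theta+\sqrt{N-t}\,Y+\rho Z,\ x\big\rangle. \tag{5}$$

Start from $\theta_0=0$. For $t=1,\dots,N$, play $x_t=\nabla\Psi_t(\theta_{t-1})$, observe the subgradient $g_t$, and set $\theta_t=\theta_{t-1}-g_t$.

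By Lemma A.5, $x_t\in K$. The perturbation $Y$ imitates the noise still to come. The smaller perturbation $\rho Z$ absorbs the remaining errors.

Section 4 bounds the regret, and Section 5 treats the optimization error and optimality.

## 4. WASA FOR ONLINE LEARNING

### 4.1 The Rounding Phase

Let $\mathcal E$ be the event that Algorithm 1 returns a body $K\ni x^*$ and that every test point $y$ of this body satisfies

$$\Sigma(y)\preceq\tilde\Sigma(y)\preceq\frac{1+\alpha}{1-\alpha}\big(\Sigma(y)+\tau I\big),\qquad \|\Phi'(y)\|\le\epsilon:=113\,\bar w\sqrt{\ell/n}. \tag{6}$$

This event depends only on the first $T_1$ samples. Let $u\in\mathcal X$ be a measurably chosen minimizer of the sum of the last $N$ losses.

LEMMA 4.1. *With probability at least $1-1/T$, the event $\mathcal E$ occurs and $u\in K$.*

PROOF. Consider one test, at a point $y$ of the current body $K$, and omit the argument $y$ from the notation. Let $\bar g$ be the mean of $g(y,\xi)$ over the last $N$ samples. This vector is used only in the proof. Put
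$$\beta:=\sqrt{\ell\operatorname{tr}\Sigma/n}+B\ell/(3n).$$
Except with probability $10de^{-\ell}$, Lemma A.3 gives all of the following:

- (i) $(1-\alpha)(\Sigma+\tau I)\preceq\hat\Sigma+\tau I\preceq(1+\alpha)(\Sigma+\tau I)$;
- (ii) $\|\hat g-\Phi'\|\le\beta$;
- (iii) $\|\bar g-\Phi'\|\le\beta/d$;
- (iv) $|\langle\hat g-\Phi',v-y\rangle|\le\sqrt{\ell(v-y)^\top\Sigma(v-y)/n}+2B\ell/(3n)$ for $v\in\{x^*,u\}$.

For (i), multiply each $\frac12(g_{2i-1}-g_{2i})(g_{2i-1}-g_{2i})^\top-\Sigma$ on both sides by $(\Sigma+\tau I)^{-1/2}$. By (4), the norm and variance parameters of the resulting matrices are at most $B^2/(2\tau)=n\alpha^2/(4\ell)$. Their mean therefore has norm at most $\alpha/\sqrt2+\alpha^2/6\le\alpha$.

For (iii), condition on the first phase and use $N\ge2nd^2$. For (iv), condition on the earlier tests and on the last $N$ samples, which fixes both $y$ and $u$.

There are at most $T$ tests, and $10dTe^{-\ell}\le1/T$. Assume from now on that (i) to (iv) hold at all of them.

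By (i), the matrix inequalities in (6) hold at every test. Since $\tilde\Sigma\succeq\tau I$, Lemma A.1 gives $\tilde w\ge\sqrt{\tau/3}\ge B\sqrt{\ell/n}$. Hence $B\ell/n\le\varepsilon$. The same lemma then gives $\beta\le3\varepsilon$, and bounds the right side of (iv) by $4\varepsilon$ whenever $v\in K$.

We claim by induction that $K$ always contains $u$ and the set $S:=x^*+\frac1n(\mathcal X-x^*)$. Convexity and optimality give $\langle\Phi',x^*-y\rangle\le0$ and $\langle\bar g,u-y\rangle\le0$. Therefore

$$\langle\hat g,x-y\rangle\le4\varepsilon+B/n\le5\varepsilon\quad(x\in S),\qquad \langle\hat g,u-y\rangle\le4\varepsilon+\frac{3\varepsilon}{d}\Big(2d+\frac1{10}\Big)\le11\varepsilon .$$

If a cut is made at $y$, every $x\in S\cup\{u\}$ thus satisfies
$$\langle\hat g,x\rangle\le\|\hat g\|/10+11\varepsilon\le\|\hat g\|/5.$$
This proves the claim.

By Lemma A.2, each cut multiplies the volume by at most $5/6$. Since $\operatorname{vol}S=n^{-d}\operatorname{vol}\mathcal X$, there are at most $5.5\,d\ln n<d\ell$ cuts. So the algorithm returns. At that time, $\|\Phi'(y)\|\le110\varepsilon(y)+3\varepsilon(y)\le\epsilon$ at each test point. □

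### 4.2 The Noise after Rounding

The law of the noise may change from point to point. The next lemma limits this change on $K$.

LEMMA 4.2. *Condition on a first phase in $\mathcal E$, and let $\zeta(\xi):=g(0,\xi)-\Phi'(0)$. For every $x\in K$ and every integrable choice $g_x(\xi)$ of a subgradient of $f(\cdot,\xi)$ at $x$,*

$$\mathbb E\|g_x-\zeta\|\le10\sqrt d\,\langle\mathbb Eg_x,x\rangle+23d^{3/2}\epsilon. \tag{7}$$

PROOF. Fix $\xi$ and define
$$r(y):=f(y,\xi)-f(0,\xi)-\langle g(0,\xi),y\rangle,\qquad \Delta:=g_x(\xi)-g(0,\xi).$$
The function $r$ is nonnegative and has subgradient $\Delta$ at $x$. Hence every test point satisfies

$$r(y)\ge r(x)+\langle\Delta,y-x\rangle\ge\langle\Delta,y\rangle-\langle\Delta,x\rangle .$$

Some test point has $\langle\Delta,y\rangle\ge\|\Delta\|/(10\sqrt d)$. Using $r\ge0$ once more,

$$\frac{\|\Delta\|}{10\sqrt d}\le\langle\Delta,x\rangle+\sum_y r(y), \tag{8}$$

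where the sum runs over the test points. These points sum to zero, so by (6),

$$\mathbb E\sum_y r(y)=\sum_y\big(\Phi(y)-\Phi(0)\big)\le\sum_y\langle\Phi'(y),y\rangle\le\frac{d\epsilon}5 .$$

Also $\mathbb E\langle\Delta,x\rangle\le\langle\mathbb Eg_x,x\rangle+2d\epsilon$. Take expectations in (8) and use $\|g_x-\zeta\|\le\|\Delta\|+\epsilon$. □

The first term on the right of (7) is a multiple of the linearized regret against the center of $K$. At $x^*$ it is nonpositive, so the noise measured near the center is close to the noise at the optimum.

COROLLARY 4.3. *On $\mathcal E$,*
$$(1-2\alpha)\bar w\le W+\frac{CBd^{7/2}}{\alpha}\sqrt{\frac\ell n}.$$

PROOF. Let $y$ be a test point and put $V:=g(y,\xi)-g^*(\xi)$. Apply Lemma 4.2 at $y$ and at $x^*$. By (6) and (3),
$$\mathbb E\|V\|\le\sqrt d\,\epsilon+46d^{3/2}\epsilon\le47d^{3/2}\epsilon.$$
Since $\|V\|\le B$, Lemma A.1 gives

$$w(K,\Sigma(y))\le W+2d\sqrt{47Bd^{3/2}\epsilon}\le W+\alpha\bar w+\frac{CBd^{7/2}}\alpha\sqrt{\frac\ell n}.$$

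The last step uses the definition of $\epsilon$ and $2\sqrt{ab}\le\alpha a+b/\alpha$. By (6) and Lemma A.1,
$$(1-\alpha)\tilde w(y)\le w(K,\Sigma(y))+2d^{3/2}\sqrt\tau.$$
Substitute $\tau$ and maximize over $y$. □

### 4.3 The Regret Bound

Write $L:=\max_{z\in K}\sum_{t=1}^N\langle g_t,x_t-z\rangle$ for the linearized regret of the second phase on $K$.

LEMMA 4.4. *Conditionally on any first phase in $\mathcal E$,*
$$(1-\alpha)\,\mathbb EL\le(1+2\alpha)\bar w\sqrt N+CB\left(\frac{d^3}\alpha\sqrt{\frac{\ell N}n}+\frac{d^4}{\alpha^2}\right).$$

PROOF. We may assume $\mathbb EL\ge0$. Define the convex function
$$D_t(v):=\Psi_t(\theta_{t-1}+v)-\Psi_t(\theta_{t-1})-\langle x_t,v\rangle.$$
By (5), $\Psi_{t-1}(\theta)=\mathbb E\Psi_t(\theta+Y)$. Jensen's inequality gives $\Psi_N(\theta)\ge\max_{z\in K}\langle\theta,z\rangle$. Telescoping therefore yields

$$L\le\Psi_0(0)+\sum_{t=1}^N\big[D_t(-g_t)-\mathbb E_YD_t(Y)\big]. \tag{9}$$

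Let $\zeta_t$ be the vector $\zeta$ of Lemma 4.2 evaluated at the sample of round $t$. It is not observed. It is independent of the past, with mean zero and covariance $\Sigma(0)$. We first replace $g_t$ by $\zeta_t$, and then $\zeta_t$ by a Gaussian.

*First replacement.* Let $h(v):=\max_{x,z\in K}\langle v,x-z\rangle$. Every $v$ on the segment from $\zeta_t$ to $g_t$ has $h(v)\le2B$. By Lemma A.5,
$$\|\nabla D_t(-v)\|=\|\nabla\Psi_t(\theta_{t-1}-v)-\nabla\Psi_t(\theta_{t-1})\|\le B/\rho.$$
Thus $D_t(-g_t)-D_t(-\zeta_t)\le B\|g_t-\zeta_t\|/\rho$.

Since $0\in K$, we have $\mathbb E\sum_t\langle\Phi'(x_t),x_t\rangle\le\mathbb EL$. Lemma 4.2 and the choice of $\rho$ now give

$$\begin{aligned}\mathbb E\sum_t\big[D_t(-g_t)-D_t(-\zeta_t)\big]&\le\frac B\rho\Big(10\sqrt d\,\mathbb EL+23d^{3/2}\epsilon N\Big)\\&\le\alpha\,\mathbb EL+\frac{CBd^3}\alpha\sqrt{\frac{\ell N}n}.\end{aligned} \tag{10}$$

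*Second replacement.* This is Lindeberg's argument. Condition on the past, and let $Y_0\sim\mathcal N(0,\Sigma(0))$ and $\sigma^2:=\operatorname{tr}\Sigma(0)$. By Lemma A.5 and $h(v)\le4d\|v\|$,

$$\Big|D_t(v)-\tfrac12v^\top\nabla^2\Psi_t(\theta_{t-1})v\Big|\le\frac{2d\|v\|^3}{3\rho^2}.$$

The quadratic term has the same mean at $-\zeta_t$ and at $Y_0$. Moreover, $\mathbb E\|\zeta_t\|^3\le B\sigma^2$ and $\mathbb E\|Y_0\|^3\le3^{3/4}\sigma^3$. By (4), (6) and Lemma A.1, $\sigma\le B/2$ and $\sigma^2\le3\bar w^2$.

Finally, $\mathbb ED_t(Y_0)\le\mathbb ED_t(Y)$, because $D_t$ is convex and $\Sigma(0)\preceq\tilde\Sigma(0)$. Hence

$$\mathbb ED_t(-\zeta_t)-\mathbb ED_t(Y)\le\frac{5dB\bar w^2}{\rho^2}\le\frac{5Bd^4}{\alpha^2N}. \tag{11}$$

The initial potential satisfies

$$\Psi_0(0)\le\bar w\sqrt N+2d^{3/2}\rho=(1+2\alpha)\bar w\sqrt N+20Bd^2/\alpha .$$

Insert this, (10) and (11) into (9). □

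Let $R_2$ be the regret of the last $N$ rounds against $u$, their best point in all of $\mathcal X$.

LEMMA 4.5. *If $T_1\le T/2$, then*
$$\mathbb ER_2\le(1+7\alpha)W\sqrt N+CB\left(\frac{d^{7/2}}\alpha\sqrt{\frac{\ell T}n}+\frac{d^4}{\alpha^2}\right).$$

PROOF. If $\mathcal E$ occurs and $u\in K$, convexity gives $R_2\le L$. We always have $R_2\le BN$, and $|L|\le BN$ whenever $L$ is defined. By Lemma 4.1,
$$\mathbb ER_2\le\mathbb E[\mathbf 1_{\mathcal E}L]+2B.$$
Apply Lemma 4.4 and Corollary 4.3. For $\alpha\le1/10$ we have $\frac{1+2\alpha}{(1-\alpha)(1-2\alpha)}\le1+7\alpha$. □

THEOREM 4.6. *Under Assumptions 2.1 and 2.2, run WASA with $n=\lceil dT^{1/3}\rceil$, playing arbitrarily if $T_1>T/2$. Then*

$$\mathbb ER(T)\le(1+7\alpha)W\sqrt T+\frac{CBd^3T^{1/3}\ln(2dT)}{\alpha^2}. \tag{12}$$

PROOF. We have $T_1\le12d^3T^{1/3}\ell$. If $T_1>T/2$, then $R(T)\le BT\le2BT_1$, which suffices.

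Otherwise $R(T)\le BT_1+R_2$. In this case $T\ge d^3T^{1/3}$, so $d^4\le d^3T^{1/3}$. Also $d^{7/2}\sqrt{T/n}\le d^3T^{1/3}$. Lemma 4.5 gives (12). □

REMARK 4.7. The leading constant takes familiar forms on standard domains.

| Domain | Width $W$ |
|---|---|
| Euclidean unit ball | at most $\sqrt{\operatorname{tr}\Sigma^*}$ |
| Cube $[-1,1]^d$ | $\sqrt{2/\pi}\,\sum_i\sqrt{\Sigma^*_{ii}}$ |
| $\ell_1$ unit ball | at most $\max_i\sqrt{2\Sigma^*_{ii}\ln(2d)}$ |

The first two rows have the form of the NASA and AdaGrad bounds. Those bounds use subgradients along the trajectory, which can oscillate across a kink even when there is no noise. In (12), such oscillations affect only the remainder. On the other hand, NASA and AdaGrad also apply to adversarial losses, and (12) does not.

## 5. WASA FOR STOCHASTIC OPTIMIZATION

When only the output matters, the rounding phase can use a constant fraction of the samples. Let $\bar x$ be the average of the last $N$ iterates.

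THEOREM 5.1. *Under Assumptions 2.1 and 2.2, run WASA with $n=\lfloor\alpha T/(6d^2\ell)\rfloor$, returning any point if $n=0$. Then*

$$\mathbb E\big[\Phi(\bar x)-\Phi(x^*)\big]\le(1+8\alpha)\frac W{\sqrt T}+\frac{CBd^{9/2}\ln(2dT)}{\alpha^2T}. \tag{13}$$

PROOF. If $n=0$, the last term exceeds the trivial bound $B$. Otherwise $n\ge\alpha T/(12d^2\ell)$ and $N\ge(1-\alpha)T$.

Each iterate is independent of its own sample, so convexity gives $\mathbb E[\Phi(\bar x)-\Phi(x^*)]\le\mathbb ER_2/N$. Apply Lemma 4.5, using $\sqrt{\ell T/n}\le d\ell\sqrt{12/\alpha}$ and $(1+7\alpha)/\sqrt{1-\alpha}\le1+8\alpha$. □

We now show that the leading terms are optimal. Let $\mathcal G\subset\mathbb R^d$ be compact and convex, with $\mathcal G=-\mathcal G$. Consider all problems that satisfy Assumption 2.1 with $g(x,\xi)\in\mathcal G$. Over this class, let $\mathrm{Reg}_T$ and $\mathrm{Err}_T$ be the minimax expected regret and error of randomized SA algorithms. Define

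$$W(\mathcal X,\mathcal G):=\sup\big\{w(\mathcal X,\mathbb Eaa^\top):\ a\text{ is a random vector in }\mathcal G\big\}.$$

THEOREM 5.2. *For every convex body $\mathcal X$ and every such $\mathcal G$,*

$$\lim_{T\to\infty}\frac{\mathrm{Reg}_T}{\sqrt T}=W(\mathcal X,\mathcal G),$$

$$\frac{\sqrt2-1}2\,W(\mathcal X,\mathcal G)\le\liminf_{T\to\infty}\sqrt T\,\mathrm{Err}_T\le\limsup_{T\to\infty}\sqrt T\,\mathrm{Err}_T\le W(\mathcal X,\mathcal G).$$

PROOF. Assumption 2.2 holds with one $B$ for the whole class. By Lemma A.4 we can choose $g^*\in\mathcal G$, so $W\le W(\mathcal X,\mathcal G)$. The upper bounds follow from (12) and (13) by letting $T\to\infty$ and then $\alpha\to0$.

The lower bounds are standard symmetrization arguments with linear losses. Take a random $a\in\mathcal G$. Multiplying by an independent sign makes it symmetric and preserves $\mathbb Eaa^\top$. For i.i.d. copies $a_i$, put
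$$r_m:=\mathbb E\max_{x\in\mathcal X}\Big\langle\sum_{i\le m}a_i,x\Big\rangle.$$
This sequence is nondecreasing by Jensen's inequality. The central limit theorem and uniform integrability give $r_m/\sqrt m\to w(\mathcal X,\mathbb Eaa^\top)$.

On the losses $\langle a_t,\cdot\rangle$, every algorithm has expected loss zero. Hence $\mathrm{Reg}_T\ge r_T$.

For the error, draw $a_1,\dots,a_{2T}$ first. Let $f(x,\xi)=\langle a_\xi,x\rangle$ with $\xi$ uniform on $\{1,\dots,2T\}$. At most $T$ indices are sampled, and the other vectors have conditional mean zero. Any output $\hat x$ therefore has $\mathbb E\Phi(\hat x)\ge-r_T/(2T)$, whereas $\mathbb E\min\Phi=-r_{2T}/(2T)$. Thus
$$\mathrm{Err}_T\ge\frac{r_{2T}-r_T}{2T}.$$
Take limits, and then the supremum over $a$. □

REMARK 5.3. If $\Sigma^*=0$, then (13) is of order $(\ln T)/T$ in fixed dimension, without smoothness or strong convexity. Some power of $d$ in the remainder is unavoidable, because (13) also covers noiseless problems, to which the lower bounds of [14] apply. We do not claim that $9/2$ is the best power.

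## 6. COMPARISONS TO MIRROR DESCENT

An *unbiased oracle* for a convex function $\Phi$ returns, with fresh randomness, a vector whose mean is a subgradient of $\Phi$ at the query. The vector need not come from a convex sample. The standard analysis of MDSA holds for all such oracles. The next theorem shows that no guarantee of this generality can match (13) on every convex body.

THEOREM 6.1. *For every integer $k\ge2$ there are a dimension $d\le Ck^6$, a convex body $\mathcal X\subset\mathbb R^d$ and a compact symmetric convex set $\mathcal G$ with the following properties.*

*(a) $W(\mathcal X,\mathcal G)\le C\sqrt k$, and vectors in $\mathcal G$ satisfy Assumption 2.2 with $B=3$.*

*(b) Let $k^2\le T\le e^{k/32}/(17k)$. For every randomized algorithm making $T$ queries in $\mathcal X$, there are a convex function and an unbiased $\mathcal G$-valued oracle on which its expected error is at least $k/(200\sqrt T)$.*

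PROOF. The construction and its analysis are in Appendix B. □

COROLLARY 6.2. *Take this pair $(\mathcal X,\mathcal G)$ with $k$ sufficiently large. Under Assumption 2.1, WASA with $\alpha=1/10$ has expected error at most $C\sqrt{k/T}$ for all $T\ge k^{54}$. Every guarantee $\Lambda/\sqrt T$ that holds for all $T$ and all unbiased $\mathcal G$-valued oracles has $\Lambda\ge k/200$. The ratio is $\Omega(\sqrt k)=\Omega(d^{1/12})$.*

PROOF. Combine (13) with (a), and apply (b) with $T=k^2$. □

This covers the MDSA guarantee for every norm and prox-function. By online-to-batch conversion it also covers every adversarial regret bound $\Lambda\sqrt T$. The universality of the mirror descent guarantee [22] therefore does not extend to problem (1). The corollary compares guarantees; it does not analyze the iterates of MDSA on convex samples.

## 7. CONCLUSIONS

For i.i.d. convex losses with bounded subgradients, one subgradient per sample gives a leading term that depends only on the Gaussian width of the domain under the noise at an optimum. This determines the asymptotic minimax rates for every convex body and every compact symmetric convex set of subgradients. Convexity of the individual samples is essential for reaching this rate after polynomially many samples.

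Two matters remain open. The powers of $d$ in the remainders are large, and we do not know the best ones. We have also assumed exact computation of centroids, covariances and Gaussian expectations, and have not analyzed an approximate implementation.

## 8. REFERENCES

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, 2014.

[2] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51(4):540–556, 2004.

[3] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In *AISTATS*, 2024.

[4] C. Cheng, D. Levy, and J. C. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.

[5] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12:2121–2159, 2011.

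[6] D. J. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. In *COLT*, 2017.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 71(3):291–307, 2005.

[9] R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13:541–559, 1995.

[10] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[11] A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

[12] H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. In *COLT*, 2010.

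[13] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

[16] H. Ouyang and A. Gray. NASA: Achieving lower regrets and faster rates via adaptive stepsizes. In *KDD*, 2012.

[17] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NIPS*, 2012.

[18] H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22(3):400–407, 1951.

[19] A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos, and V. Cevher. Universal gradient methods for stochastic convex optimization. arXiv:2402.03210, 2024.

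[20] A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009.

[21] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

[22] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

[23] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[24] T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. In *NIPS*, 2016.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## APPENDIX

## A. TECHNICAL LEMMAS

LEMMA A.1. *The width $w(K,\Sigma)$ is nondecreasing in $K$ and in $\Sigma$. Moreover:*

*(a) $w(K,\operatorname{Cov}(U+V))\le w(K,\operatorname{Cov}U)+w(K,\operatorname{Cov}V)$ for all square-integrable $U,V$.*

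*(b) $(x-z)^\top\Sigma(x-z)\le2\pi\,w(K,\Sigma)^2$ for all $x,z\in K$.*

*(c) If $\mathbb B\subseteq K\subseteq2d\,\mathbb B$, then $\sqrt{\operatorname{tr}\Sigma/3}\le w(K,\Sigma)\le2d\sqrt{\operatorname{tr}\Sigma}$.*

PROOF. Monotonicity in $K$ is immediate. Monotonicity in $\Sigma$ follows by adding an independent Gaussian and applying Jensen's inequality.

For (a), take a centered Gaussian pair with the joint covariance of $(U,V)$ and use subadditivity of the maximum. For (b), restrict the maximum to $\{x,z\}$, which gives $w\ge\frac12\mathbb E|\langle Y,x-z\rangle|$.

For (c), note that $\mathbb E\|Y\|\le w\le2d\,\mathbb E\|Y\|$. Since $\mathbb E\|Y\|^4\le3(\operatorname{tr}\Sigma)^2$, Hölder's inequality gives $\sqrt{\operatorname{tr}\Sigma/3}\le\mathbb E\|Y\|\le\sqrt{\operatorname{tr}\Sigma}$. □

LEMMA A.2. [9, 2] *A convex body $K$ in isotropic coordinates satisfies*
$$\sqrt{(d+2)/d}\;\mathbb B\subseteq K\subseteq\sqrt{d(d+2)}\;\mathbb B.$$
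*Every halfspace containing a point of norm $r$ contains at least a fraction $1/e-r$ of the volume of $K$.*

LEMMA A.3. (Matrix Bernstein inequality [23]) *Let $X_1,\dots,X_m$ be i.i.d. centered $p\times q$ matrices. Suppose that, in operator norm, $\|X_i\|\le b$, $\|\mathbb EX_iX_i^\top\|\le v$ and $\|\mathbb EX_i^\top X_i\|\le v$. With probability at least $1-(p+q)e^{-\ell}$,*
$$\Big\|\frac1m\sum_iX_i\Big\|\le\sqrt{\frac{2v\ell}m}+\frac{2b\ell}{3m}.$$

LEMMA A.4. *Under Assumptions 2.1 and 2.2 there is an optimal subgradient with $g^*(\xi)\in\overline{\operatorname{conv}}\{g(x,\xi):x\in\mathcal X\}$.*

PROOF. Let $(z_j)$ be a dense sequence in $\mathcal X$. Extend $f(\cdot,\xi)$ to $\mathbb R^d$ by
$$\sup_j\big[f(z_j,\xi)+\langle g(z_j,\xi),\cdot-z_j\rangle\big].$$
The extension is measurable, convex and uniformly Lipschitz. It agrees with $f$ on $\mathcal X$, and its subgradients lie in the stated hull.

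Its expectation is minimized over $\mathcal X$ at $x^*$, and so has a subgradient $p$ there with $\langle p,x-x^*\rangle\ge0$ on $\mathcal X$. For a finite convex integrand with finite expectation, every subgradient of the expectation is the mean of a measurable choice of subgradients of the integrand [20, Chapter 7]. Such a choice for $p$ is the required $g^*$. □

LEMMA A.5. *Let $\Psi$ be any of the functions in (5), and let $h(v):=\max_{x,z\in K}\langle v,x-z\rangle$. Then $\Psi$ is smooth and convex, $\nabla\Psi\in K$, and*
$$|\nabla^2\Psi[v,v']|\le\frac{h(v)\|v'\|}{2\rho},\qquad|\nabla^3\Psi[v,v,v]|\le\frac{h(v)\|v\|^2}{\rho^2}.$$

PROOF. The support function of $K$ is convex and Lipschitz, and its gradient lies in $K$ almost everywhere. Gaussian averaging gives the first assertions.

It also gives $\langle\nabla\Psi(\theta),v\rangle=c+\mathbb E\chi(\theta+\rho Z)$, where $c$ is a constant and $|\chi|\le h(v)/2$. Differentiating the Gaussian density yields

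$$\nabla^2\Psi[v,v']=\rho^{-1}\mathbb E\big[\chi(\theta+\rho Z)\langle Z,v'\rangle\big],$$
$$\nabla^3\Psi[v,v,v]=\rho^{-2}\mathbb E\big[\chi(\theta+\rho Z)(\langle Z,v\rangle^2-\|v\|^2)\big].$$

Both bounds follow. □

## B. PROOF OF THEOREM 6.1

PROOF. We use a tree of the kind that separates online from statistical learning [10], compress it by a random projection, and place on it a maximum of shifted functions in the manner of [14].

*The sets.* A *leaf* is a sequence $s=(s_1,\dots,s_k)$ with each $s_j\in\{\pm1\}^k$. A *node* is a prefix $s_{<j}$, where $1\le j\le k$. Introduce one coordinate $(v,i)$ for each node $v$ and each $i\le k$. Let $u_s$ have entry $s_{j,i}$ at $(s_{<j},i)$ and zero entries elsewhere. Then $\|u_s\|=k$.

Put $\delta:=1/(16k)$. By the Johnson–Lindenstrauss lemma [25, Chapter 5], the inner products among $M$ unit vectors are preserved within $\eta$ by a linear map into $C\eta^{-2}\ln M$ dimensions. Apply it to the coordinate vectors and the vectors $u_s/k$, with $\eta=\delta/k$ and $\ln M\le Ck^2$. We obtain vectors $a_{v,i}$ and $p_s$ in dimension at most $Ck^6$ with

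$$|\langle a_{v,i},p_s\rangle-u_s(v,i)|\le\delta. \tag{14}$$

Let $\mathcal X:=\operatorname{conv}\{p_s\}$. The $p_s$ average to zero, so $\mathcal X$ is a convex body in their linear span. We work in that span and project the $a_{v,i}$ onto it, which preserves (14). Let $\mathcal G:=\operatorname{conv}\{\pm a_{v,i}\}$. Then $B=3$ is valid.

*Part (a).* For a random $a\in\mathcal G$, convexity gives $\mathbb Eaa^\top\preceq\sum\nu_{v,i}a_{v,i}a_{v,i}^\top$ for some probability vector $\nu$. With independent standard Gaussians $\gamma_{v,i}$, we must bound

$$\mathbb E\max_s\sum_{v,i}\sqrt{\nu_{v,i}}\,\gamma_{v,i}\langle a_{v,i},p_s\rangle .$$

There are $2^{k^2}$ leaves, so the errors in (14) contribute at most $\delta\sqrt{2k^2\ln2}\le1$.

Write $u_s=\mathbf 1_{P_s}-\mathbf 1_{Q_s}$ with $P_s$ and $Q_s$ disjoint. The family $\{P_s\}$ has VC dimension at most $k$. Indeed, a shattered set lies in some $P_s$. If it had coordinates at two different depths, every $P_{s'}$ containing the deeper one would also contain the other. So all its coordinates belong to one node. The same holds for $\{Q_s\}$.

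For a family of sets of VC dimension at most $k$, the Gaussian supremum above is at most $C\sqrt k$ for every $\nu$. This is Dudley's inequality combined with the VC covering bound [25, Chapter 8]. Part (a) follows.

*The functions.* Let $m:=\lceil(T+1)/k\rceil$, so that $k\le m\le2T/k$. Put $\kappa:=\sqrt{k/(256m)}\le1/16$. For a leaf $s$, define

$$z_j(x):=\big(\langle a_{s_{<j},i},x\rangle\big)_{i\le k},\qquad \phi_j(x):=\frac12\|z_j(x)\|_\infty-\frac1k\langle s_j,z_j(x)\rangle-\frac j{4k},$$

and let $\Phi_s:=\kappa\max_j\phi_j$. This function is convex, and (14) gives $\Phi_s(p_s)\le-\kappa/2$.

Represent each $x\in\mathcal X$ as the convex combination of the $p_{s'}$ whose weight vector has least Euclidean norm. Let $\lambda_x(v)$ be the total weight of leaves with prefix $v$. Call $x$ *blind at level $j$* if

$$\frac1k\langle s_j,z_j(x)\rangle\le\frac12\|z_j(x)\|_\infty\qquad\text{and}\qquad\lambda_x(s_{\le j})\le\delta .$$

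In that case $\phi_j(x)\ge-j/(4k)$. For $l>j$ we also have $\|z_l(x)\|_\infty\le2\delta$, so
$$\phi_l(x)\le3\delta-\frac{j+1}{4k}<\phi_j(x).$$
Hence the maximum is attained at a level at most $j$, and $x$ has error at least $\kappa/4$.

For fixed $x$ and $s_{<j}$ and a uniform $s_j$, the inequalities of Hoeffding and Markov give

$$\Pr(x\text{ is not blind at level }j)\le e^{-k/8}+2^{-k}/\delta\le17ke^{-k/8}. \tag{15}$$

*The oracle.* At a query $x$, let $J$ be the first level at which $x$ is blind, with $J=k$ if there is none. Let $J'$ maximize $\phi_l(x)$ over $l<J$, with $J'=1$ if $J=1$. Ties are always broken by the smallest index. One of $J$ and $J'$ attains the maximum defining $\Phi_s(x)$.

Draw a pair $(l,i)$ as follows. Choose $l=J$ or $l=J'$ with equal probability. With probability $1/2$, let $i$ maximize $|z_l(x)_i|$; otherwise choose $i$ uniformly. Call this distribution $\pi_x$.

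The natural subgradient of $\kappa\max(\phi_J,\phi_{J'})$ at $x$ has the form $\sum c_{l,i}a_{s_{<l},i}$ with $|c_{l,i}|\le4\kappa\,\pi_x(l,i)$. The oracle returns $\omega a_{s_{<l},i}$, where $\omega=\pm1$ has conditional mean $c_{l,i}/\pi_x(l,i)$. This is an unbiased $\mathcal G$-valued oracle for $\Phi_s$.

*Part (b).* Draw $s$ uniformly, and regard the algorithm's output as query $T+1$. Divide the queries into $k$ consecutive stages of length at most $m$.

Consider a modified run in which the oracle replaces $J$ by $\min(J,j)$ throughout stage $j$. Everything before stage $j$ is then independent of $s_j$. During stage $j$, the distribution $\pi_x$ and the available vectors $a_{s_{<l},i}$ depend only on $x$ and $s_{<j}$. Thus $s_j$ enters that stage only through the biases of the signs $\omega$.

Compare the modified run, up to the end of stage $j$, with the run in which all signs in that stage are fair. Under the latter law, $s_j$ is independent of the queries and of $s_{<j}$, so (15) applies to each query of the stage.

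Each bias is at most $4\kappa$ in absolute value. By successive conditioning, the likelihood ratio of the two runs has second moment at most $(1+16\kappa^2)^m\le e^{k/16}$ under the fair law. By Cauchy–Schwarz, a given query of stage $j$ in the modified run fails to be blind at level $j$ with probability at most

$$\big(17ke^{-k/8}e^{k/16}\big)^{1/2}=\sqrt{17k}\,e^{-k/32}.$$

The assumption on $T$ gives $(T+1)\sqrt{17k}\,e^{-k/32}\le1/2$. So with probability at least $1/2$, every query is blind at the level of its stage.

On that event $J\le j$ throughout stage $j$, for every $j$. The modified and true runs therefore coincide when they use the same randomness, and the output has error at least $\kappa/4$. The expected error, averaged over $s$, is at least

$$\frac\kappa8\ge\frac{k}{8\sqrt{512\,T}}\ge\frac{k}{200\sqrt T}.$$

Some leaf $s$ has at least this expected error. □
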